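# Reversible Entanglement beyond Pseudo-Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bipartite state is reversible if its distillable entanglement equals its entanglement cost under local operations and two-way classical communication. It has been conjectured that this happens only for pseudo-pure states, whose entanglement can be brought to pure form on a single copy without loss. We disprove the conjecture. We construct an explicit finite-dimensional reversible state $\rho$ such that $\rho\otimes\omega$ is not pseudo-pure for any finite-dimensional state $\omega$, even if limits of protocols are allowed. On this state the minimal and maximal extensions of the entropy of entanglement differ for every number of copies, but coincide after regularization. The construction encodes linear equations between reflections in mixed states. It also shows that it is undecidable whether a given state is a tensor factor of a pseudo-pure state.

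*Introduction.* A resource has an unambiguous value when it can be bought and sold at the same price. Pure-state entanglement is such a resource. Under local operations and classical communication (LOCC), the distillable entanglement $E_D$ and the entanglement cost $E_C$ of a pure state both equal its entropy of entanglement [1]. For mixed states the two rates usually differ, and this entropy has many extensions. Gour and Tomamichel [2] bounded all extensions of a resource measure by a minimal and a maximal one, and asked when the extension is unique. In entanglement theory this leads to two questions. Which states satisfy $E_D=E_C$? And if the two extensions agree after regularization, must they already agree on finitely many copies?

The standard reversible states are *pseudo-pure*. They are mixtures of pure states carrying flags that can be read locally at no cost [3,4]. That there are no others is a long-standing conjecture, stated explicitly in [5]. Chitambar, Fortescue and Hsieh [6] widened the definition to flags read by any LOCC instrument, and noted that a classical analogue hints at further examples. The conjecture holds for a family of Bell-diagonal states [4] and for all qubit–qudit states [7]. A recent paper [8] proves that the cost of every reversible state equals its entanglement of formation, and that entangled states of each rank above one are generically irreversible. It also obtains single-copy extraction protocols.

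In this paper we show that such protocols do not exist for all reversible states. Our first example can be made pure without loss if one Bell pair is borrowed and returned, but not on its own. Our second example is reversible, although no finite number of copies and no finite-dimensional auxiliary state makes it pseudo-pure. Both come from one construction, which we then apply to quantum graph colorings to obtain an undecidability theorem.

We use several earlier ideas. Returned entanglement is known to help in state conversion and discrimination [9]. Interlocking local supports, and the method of stopping a protocol halfway, come from nonlocality without entanglement [10,11]. Sums of five projections were studied in [12], and were used in [13] to prove that the set of quantum correlations is not closed.

*Notations.* All systems are finite dimensional and logarithms are to base 2. We write $S$ for the von Neumann entropy, $E$ for the entropy of entanglement, and $E_F$ for the entanglement of formation. The maximally entangled state of Schmidt rank $N$ is $\Phi_N$. We write $\operatorname{tr}$ for the *normalized* trace, so that $\operatorname{tr}I=1$. A *reflection* is a Hermitian unitary matrix. An LOCC instrument has finitely many rounds and outcomes, with no bound on either number. It maps a state to an ensemble $\{q_m,\omega_m\}$.

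*General framework.* We extend $E$ from ensembles of pure states to all states, as in [2]. The maximal extension is $E_F$, and its regularization is $E_C$ [14]. The minimal extension is
$$\underline E(\rho)=\sup\sum_m q_mE(\omega_m),$$
where the supremum is over LOCC instruments whose outputs on $\rho$ are all pure. Its regularization $\underline E^{\rm reg}(\rho)=\lim_n\frac1n\underline E(\rho^{\otimes n})$ satisfies
$$\underline E\le \underline E^{\rm reg}\le E_D\le E_C\le E_F. \tag{1}$$
Every weakly additive LOCC-monotone extension lies between $\underline E^{\rm reg}$ and $E_C$ [2, Theorem 2].

**Definition 1.** A state $\rho$ is *pseudo-pure* if for every $\varepsilon>0$ some LOCC instrument maps it to an ensemble with
$$\sum_m q_m\big[E_F(\omega_m)-S(\omega_m)\big]\ \ge\ E_F(\rho)-\varepsilon. \tag{2}$$

Since $E_F$ cannot increase on average, (2) says that the outputs are almost pure and that almost no entanglement is lost. The definition is deliberately generous. It includes the notions in [3–6], and every state with $\underline E=E_F$. Pseudo-pure states are reversible by the hashing inequality [15]. Our main result is that the converse fails.

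**Theorem 1.** *There is an explicit state $\rho$ on $\mathbb C^{153}\otimes\mathbb C^{155}$ with*
$$\underline E^{\rm reg}(\rho)=E_D(\rho)=E_C(\rho)=E_F(\rho)$$
*such that $\rho\otimes\omega$ is not pseudo-pure for any finite-dimensional bipartite state $\omega$. In particular, $\underline E(\rho^{\otimes n})<E_F(\rho^{\otimes n})$ for every $n$.*

*States from operator equations.* The input of the construction is the following.

**Definition 2.** A *system* $\mathcal S$ consists of an integer $r\ge1$, numbers $t_0=1$ and $t_1,\dots,t_r\in(-1,1)$, and a finite set $\mathcal C$ of real vectors $c=(c_0,\dots,c_r)$ with $\sum_x|c_x|=1$.

1. A *solution* of dimension $N$ is a tuple of $N\times N$ reflections $R_0=I,R_1,\dots,R_r$ with $\sum_xc_xR_x=0$ for all $c\in\mathcal C$.
2. A *model* of dimension $N$ and error $\eta$ is a random tuple of $N\times N$ reflections with $R_0=I$, taking finitely many values, such that
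$$\mathbb E\,R_x=t_xI\quad\forall x,\qquad \mathbb E\operatorname{tr}\Big[\Big(\sum_xc_xR_x\Big)^2\Big]\le\eta\quad\forall c\in\mathcal C.$$

Bob's *main space* has an orthonormal basis $|s,x\rangle$, with $s\in\{0,1\}$ and $0\le x\le r$. Let $(g_j)_{j\in J}$ be the following list of unit vectors in it:

- $|0,0\rangle$ and $|1,0\rangle$;
- $(|0,x\rangle+i|1,x'\rangle)/\sqrt2$ for all $x,x'$;
- $(|0,x\rangle+|1,x'\rangle)/\sqrt2$ for all $x\ne x'$;
- $g_c=\sum_x\sqrt{|c_x|/2}\,\big(|0,x\rangle+\operatorname{sgn}(c_x)|1,x\rangle\big)$ for each $c\in\mathcal C$.

Bob has one further basis vector $|\circ\rangle$. For each sign $\sigma=\pm$ he also has a *lock space*, with basis $|\sigma;l\rangle$ indexed by $l\in L_\sigma=\{*\}\cup J\cup\{-\sigma\}$. These spaces are mutually orthogonal.

Alice has unit vectors $u_{s,x}$, orthogonal for different $x$, with $\langle u_{0,x}|u_{1,x}\rangle=t_x$. Thus $u_{0,0}=u_{1,0}$, and we call this vector $|*\rangle$. Orthogonally to these she has basis vectors $|j\rangle,|j'\rangle$ for $j\in J\cup\{+,-\}$.

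Up to normalization, define
$$\begin{aligned}
\kappa_s&=\sum_{x=0}^r u_{s,x}\otimes|s,x\rangle &&(s=0,1),\\
\tau_j&=|j\rangle\otimes g_j+|j'\rangle\otimes|\circ\rangle &&(j\in J),\\
\tau_\sigma&=|\sigma\rangle\otimes\frac{|0,0\rangle+\sigma|1,0\rangle}{\sqrt2}+|\sigma'\rangle\otimes|\sigma;*\rangle &&(\sigma=\pm),\\
\Lambda_\sigma&=\sum_{l\in L_\sigma}|l\rangle\otimes|\sigma;l\rangle &&(\sigma=\pm).
\end{aligned}\tag{3}$$
List these states as $\psi_i$, with $\psi_0=\kappa_0$ and $\psi_1=\kappa_1$. Each is maximally entangled on its local supports, with Schmidt rank $k_i\ge2$. With uniform probabilities $p_i$, put
$$\rho_{\mathcal S}=\sum_ip_i|\psi_i\rangle\langle\psi_i|,\qquad e_{\mathcal S}=\sum_ip_i\log k_i .$$

**Theorem 2.** *For every system $\mathcal S$, the state $\rho_{\mathcal S}$ has the following properties.*

1. **Cost.** *For every state $\omega$, $E_F(\rho_{\mathcal S}\otimes\omega)=e_{\mathcal S}+E_F(\omega)$. In particular, $E_C(\rho_{\mathcal S})=E_F(\rho_{\mathcal S})=e_{\mathcal S}$.*
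2. **Distillation.** *If $\mathcal S$ has a model of dimension $N$ and error $\eta$, then*
$$\underline E(\rho_{\mathcal S}\otimes\Phi_N)\ge e_{\mathcal S}+\log N-\eta .$$
*If it has models of arbitrarily small error, in any dimensions, then $\underline E^{\rm reg}(\rho_{\mathcal S})=e_{\mathcal S}$, and $\rho_{\mathcal S}$ is reversible.*
3. **Rigidity.** *Suppose that $\rho_{\mathcal S}\otimes\omega$ is pseudo-pure, and that a state of Schmidt rank $N$ occurs in a decomposition attaining $E_F(\omega)$. Then $\mathcal S$ has a solution of dimension $N$.*

The proof is in the supplemental material, and its idea is as follows. The states $\Lambda_\pm$ prevent Alice from measuring $j$, and the states $\tau_\pm$ prevent Bob from separating off the lock spaces. The only way forward is for Bob to measure the sign $\sigma$. This erases the bit $s$ from the term $x=0$ of $\kappa_s$. To preserve the entanglement, $s$ must be erased from the other terms too, and the states $\tau_j$ allow this only by means of a solution of $\mathcal S$. The reflections can act on borrowed entanglement without damaging it, because $(\overline R\otimes R)\Phi_N=\Phi_N$.

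*Applications to reversibility.* From now on we write equations without normalizing their coefficients.

**Example (three reflections).** Take $r=3$, $t_1=t_2=t_3=0$, and the equation
$$R_1+R_2+R_3=0 .$$
There is no solution of odd dimension, since the three unnormalized traces would all be odd. With Pauli matrices $X,Z$ and a common uniformly random sign,
$$R_x=\pm\big(\cos\tfrac{2\pi x}{3}\,Z+\sin\tfrac{2\pi x}3\,X\big)$$
is a model of dimension 2 and error 0. Hence $\rho_{\mathcal S}$, a state on $\mathbb C^{73}\otimes\mathbb C^{75}$, is reversible and is not pseudo-pure. Moreover, $\rho_{\mathcal S}\otimes\Phi_N$ is pseudo-pure exactly when $N$ is even.

**Example (five reflections).** Take $r=5$, an irrational $\theta\in(-1,1)$, $t_1=\dots=t_5=\theta/5$, and the equation
$$R_1+\dots+R_5=\theta I. \tag{4}$$
A solution of dimension $N$ would make $N\theta$ an integer, so there is none. In the supplemental material we construct models of error at most $4/N^2$ for all large even $N$. Theorem 1 then follows from Theorem 2.

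*Applications to decidability.* A *quantum 3-coloring* of dimension $N$ of a finite graph consists of $N\times N$ projections $P_{v,c}$, one for each vertex $v$ and color $c\in\{1,2,3\}$. They must satisfy $\sum_cP_{v,c}=I$, and $P_{v,c}P_{w,c}=0$ for every edge $vw$. It is undecidable whether a graph has such a coloring in some finite dimension, by Slofstra's theorem and the reductions of Ji and Harris [16].

**Theorem 3.** *From a finite graph $G$ one can compute a state $\rho_G$ with algebraic entries such that $\rho_G\otimes\Phi_N$ is pseudo-pure if and only if $G$ has a quantum 3-coloring of dimension $N$. Furthermore:*

1. *No algorithm decides, for a state $\rho$ with algebraic entries, whether $\rho\otimes\omega$ is pseudo-pure for some finite-dimensional $\omega$.*
2. *The least $N$ for which $\rho\otimes\Phi_N$ is pseudo-pure, when it exists, is not bounded by any computable function of the dimension of $\rho$.*

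*Conclusions.* Reversible entanglement need not be pure entanglement behind a local flag. The formation of a reversible state is described by a single copy [8], but its distillation may not be described by any finite number of copies. In particular, all weakly additive extensions of $E$ can agree on a state even though the minimal and maximal extensions disagree on each of its tensor powers.

We have not characterized all reversible states. Theorem 3 concerns tensor factors of pseudo-pure states, and does not say that reversibility itself is undecidable. We leave open whether reversibility of $\rho_{\mathcal S}$ forces $\mathcal S$ to have approximate solutions. To prove this, one would need a rigidity theorem that tolerates a loss of $o(n)$ ebits on $n$ copies.

---

# Supplemental Material

Throughout, $\rho=\rho_{\mathcal S}$ and $e=e_{\mathcal S}$.

## I. Proof of Theorem 2: Cost

We begin with a form of the majorization theorem of Gheorghiu and Griffiths [17].

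**Lemma 1.** *Let $K_m$ be product operators with $\sum_mK_m^\dagger K_m\le I$. Let $\varphi$ be a unit vector for which the numbers $q_m=\|K_m\varphi\|^2$ sum to 1. Let $\lambda$ and $\mu_m$ be the decreasingly ordered Schmidt probabilities of $\varphi$ and of $\varphi_m=K_m\varphi/\sqrt{q_m}$. Then*
$$\sum_mq_m\big[E(\varphi_m)+D(\mu_m\|\lambda)\big]\le E(\varphi),$$
*where $D$ is the classical relative entropy.*

*Proof.* Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ consists of the $l$ largest Schmidt terms. The vector $K_m\varphi'$ has Schmidt rank at most $l$. By the Eckart–Young theorem,
$$q_m\sum_{j>l}\mu_{m,j}\le\|K_m\varphi''\|^2 .$$
So $\bar\mu=\sum_mq_m\mu_m$ satisfies $\sum_{j>l}\bar\mu_j\le\sum_{j>l}\lambda_j$ for every $l$. Since $-\log\lambda_j$ is nondecreasing in $j$, summation by parts gives $-\sum_j\bar\mu_j\log\lambda_j\le E(\varphi)$. This is the claim. ∎

Any two of the states (3) have orthogonal supports on at least one side:

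- On Alice's side, each $\tau$ is orthogonal to every other $\tau$ and to $\kappa_0,\kappa_1$. Also, $\tau_\sigma$ is orthogonal to $\Lambda_\sigma$.
- On Bob's side, $\kappa_0$ is orthogonal to $\kappa_1$, and $\Lambda_\sigma$ is orthogonal to every other state except $\tau_\sigma$.

Let $\Pi_i$ be the tensor product of the two local support projections of $\psi_i$. These projections are therefore mutually orthogonal.

Apply Lemma 1, with $K_i=\Pi_i\otimes I$, to each member of an optimal decomposition of $\rho\otimes\omega$. For fixed $i$, the images form a decomposition of $p_i|\psi_i\rangle\langle\psi_i|\otimes\omega$. Hence
$$E_F(\rho\otimes\omega)\ge\sum_ip_i\big[\log k_i+E_F(\omega)\big].$$
The product decomposition attains this value. By induction $E_F(\rho^{\otimes n})=ne$, so $E_C(\rho)=e$. ∎

## II. Proof of Theorem 2: Distillation

Let the model take the value $R=(R_x)$ with probability $w_R$. The following protocol acts on $\rho\otimes\Phi_N$, and all outcomes are announced.

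**Step 1.** Alice measures with Kraus operators $A_R$, defined by
$$A_R(u_{s,x}\otimes v)=\sqrt{w_R}\;u_{0,x}\otimes(\overline{R_x})^{s}\,v\qquad(v\in\mathbb C^N)$$
and by $A_R=\sqrt{w_R}\,I$ on the orthogonal complement of these vectors. This is well defined, because $R_0=I$ and $u_{0,x},u_{1,x}$ are linearly independent for $x\ge1$. The condition $\mathbb E R_x=t_xI$ gives $\sum_RA_R^\dagger A_R=I$. On the support of each $\kappa_s\otimes\Phi_N$, the operator $A_R$ is $\sqrt{w_R}$ times an isometry. On the other states it acts as $\sqrt{w_R}\,I$.

**Step 2.** Bob defines a Hermitian contraction $y$. On the main space,
$$y(|s,x\rangle\otimes v)=|1-s,x\rangle\otimes R_xv .$$
On the lock spaces $y=\pm I$, according to their sign, and on $|\circ\rangle\otimes\mathbb C^N$ it is zero. He measures with Kraus operators $B_\sigma=\sqrt{(I+\sigma y)/2}$. The outcome $\sigma$ annihilates $\tau_{-\sigma}$ and $\Lambda_{-\sigma}$, and leaves $\tau_\sigma$ and $\Lambda_\sigma$ unchanged.

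**Step 3.** Alice tests for the span of $|\sigma\rangle,|\sigma'\rangle$, which identifies $\tau_\sigma$. If the test fails, Bob tests for the lock space of sign $\sigma$, which identifies $\Lambda_\sigma$. If that also fails, Alice tests for the span of $|j\rangle,|j'\rangle$ for each $j\in J$, which identifies $\tau_j$. None of these tests disturbs any of the surviving vectors.

If all tests fail, only the images of $\kappa_0$ and $\kappa_1$ remain. On the main space $B_\sigma y=\sigma B_\sigma$, so
$$B_\sigma(|1,x\rangle\otimes v)=\sigma B_\sigma(|0,x\rangle\otimes R_xv).$$
Together with $(\overline{R_x}\otimes R_x)\Phi_N=\Phi_N$, this gives
$$(A_R\otimes B_\sigma)(\kappa_1\otimes\Phi_N)=\sigma\,(A_R\otimes B_\sigma)(\kappa_0\otimes\Phi_N).$$
Thus every output of the protocol is pure, and we may compute the loss separately for each state in (3).

Only Step 2 can lose entanglement, and only if the compression of $y$ to Bob's support is not scalar. For $\kappa_s$ the compression is zero, and for $\tau_\pm$ and $\Lambda_\pm$ it is $\pm I$. For $\tau_j$ it is $\langle g_j|y|g_j\rangle\oplus0$. This vanishes unless $g_j=g_c$, in which case
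$$\langle g_c|y|g_c\rangle=\Delta_c:=\sum_xc_xR_x .$$

Let $\nu_1,\dots,\nu_{2N}$ be the eigenvalues of $\Delta_c\oplus0$. The average loss on this state is the mutual information of the distribution $P(l,\sigma)=(1+\sigma\nu_l)/4N$. The binary entropy satisfies $h_2\big(\frac{1+\nu}2\big)\ge1-\nu^2$. The loss is therefore at most $\frac1{2N}\sum_l\nu_l^2\le\operatorname{tr}\Delta_c^2$. Averaging over $R$ proves the first claim.

We now remove the borrowed entanglement. Fix a model with error $0<\eta<1/2$, and recall that $e\ge1$. Run the protocol on $m$ copies of $\rho\otimes\Phi_N$. The result is a known product of pure states, drawn independently from a finite ensemble.

Entanglement concentration [1] turns this product into an exactly maximally entangled state of known rank. With probability tending to 1, the logarithm of the rank is at least $m(e+\log N-2\eta)$. The rank can be lowered deterministically [18], which gives
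$$\Phi_N^{\otimes m}\otimes\Phi_2^{\otimes\lfloor m(e-2\eta)\rfloor}.$$
The first factor is reused for the next $m$ copies of $\rho$.

To start the process, the parties measure the two local support projections of $\psi_0$ on further copies of $\rho$. With probability $p_0$ both tests succeed, and the state is then $\psi_0$. So $Cm$ copies supply $\Phi_N^{\otimes m}$ with probability tending to 1, for an integer $C$ independent of $m$.

Run $T$ batches, and output a pure product state if any stage falls short. Letting $m\to\infty$ gives
$$\underline E^{\rm reg}(\rho)\ge\frac{T}{T+C}(e-2\eta).$$
Let $T\to\infty$ and then $\eta\to0$. By (1) and Section I, $\underline E^{\rm reg}(\rho)=E_D(\rho)=E_C(\rho)=e$. ∎

## III. Proof of Theorem 2: Rigidity

### A. Reduction to a pure auxiliary state

Let $\{w_z,\chi_z\}$ be the given optimal decomposition of $\omega$. By Section I, $\{p_iw_z,\psi_i\otimes\chi_z\}$ is optimal for $\rho\otimes\omega$.

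Take an instrument satisfying (2) for $\rho\otimes\omega$, and refine it by announcing all local Kraus indices. Let $\ell_{i,z}\ge0$ be its average loss of entanglement on $\psi_i\otimes\chi_z$. Let $H_z$ be its average output entropy on $\rho\otimes\chi_z$. The definition of $E_F$ and the concavity of $S$ give
$$\sum_zw_z\Big(H_z+\sum_ip_i\ell_{i,z}\Big)\le\varepsilon .$$
Fix $\chi=\chi_z$ of Schmidt rank $N$, and restrict the auxiliary spaces to its local supports. We obtain a sequence of protocols on $\rho\otimes\chi$ with
$$H\to0,\qquad \ell_i\to0\quad\text{for all } i. \tag{5}$$
All limits below refer to this sequence.

Each protocol is a finite tree. A node with accumulated Kraus operator $A\otimes B$ is labelled by the pair $(a,b)=(A^\dagger A,B^\dagger B)$. We omit nodes with $a\otimes b=0$. The root is $(I,I)$. The children of a node share one operator with it, and their other operators sum to the parent's. In particular, $\sum_{\rm leaves}a\otimes b=I$.

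Write $\psi_i\otimes\chi=(U_i\otimes V_i)(\Phi_{k_i}\otimes\chi)$, where $U_i,V_i$ are isometries on $\mathbb C^{k_i}\otimes\mathbb C^N$ that act trivially on the second factor. For $s=0,1$ we take
$$U_s(|x\rangle\otimes v)=u_{s,x}\otimes v,\qquad V_s(|x\rangle\otimes v)=|s,x\rangle\otimes v.$$
For any pair of nonzero positive semidefinite operators $(a,b)$, put
$$a_i=U_i^\dagger aU_i,\qquad b_i=V_i^\dagger bV_i,\qquad \alpha=U_0^\dagger aU_1,\qquad\beta=V_0^\dagger bV_1 .$$
Let $h(a,b)=q\,S(Y/q)$, where $Y=(\sqrt a\otimes\sqrt b)(\rho\otimes\chi)(\sqrt a\otimes\sqrt b)$ and $q=\operatorname{Tr}Y$. We set $h=0$ if $q=0$. Then $H=\sum_{\rm leaves}h$.

**Lemma 2.** *Consider a set of pairs that is invariant under positive rescaling of $a$ and of $b$, and whose subset with $\operatorname{tr}a=\operatorname{tr}b=1$ is compact. Let $F,G\ge0$ be continuous on this set and homogeneous of degree one in each argument. Assume that $G=0$ implies $F=0$. Then, for any sequence of finite families in the set with $\sum a\otimes b=I$,*
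$$\textstyle\sum G\to0\quad\text{implies}\quad\sum F\to0 .$$

*Proof.* By compactness, for each $\delta>0$ there is a constant $C_\delta$ with $F\le\delta\operatorname{tr}a\operatorname{tr}b+C_\delta G$. Sum this over the family and use $\sum\operatorname{tr}a\operatorname{tr}b=1$. ∎

### B. Linear conditions at the leaves

Define
$$f(a,b)=\sum_i\big\|a_i\otimes b_i-(\operatorname{tr}a_i\operatorname{tr}b_i)I\big\|+\big\|\alpha\otimes\bar\beta-\bar\beta\otimes\alpha\big\|+\big\|\alpha\beta^T-\operatorname{tr}(\alpha\beta^T)I\big\| .$$
Each expression inside a norm is real-bilinear in $(a,b)$. Therefore $f$ is a *seminorm of $a\otimes b$*.

**Lemma 3.** *Under (5), $\sum_{\rm leaves}f\to0$.*

*Proof.* Put $K=k_iN$ and
$$d_i(a,b)=\operatorname{tr}a_i\operatorname{tr}b_i-(\det a_i\det b_i)^{1/K}.$$
By the arithmetic–geometric mean inequality, $d_i\ge0$. Equality holds only if $a_i=0$, or $b_i=0$, or both are scalar.

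Let $\lambda$ be the Schmidt probabilities of $\psi_i\otimes\chi$. Suppose that on this input a leaf occurs with probability $q$ and produces Schmidt probabilities $\mu$. Taking the determinant of the output coefficient matrix, as in [17], gives
$$(\det a_i\det b_i)^{1/K}=q\prod_{l=1}^K(\mu_l/\lambda_l)^{1/K}.$$
By Lemma 1, $\sum_{\rm leaves}q\,D(\mu\|\lambda)\le\ell_i\to0$. So $\mu\to\lambda$ in probability, and the sum of the right-hand side over the leaves tends to 1. Since $\sum_{\rm leaves}\operatorname{tr}a_i\operatorname{tr}b_i=1$, we get $\sum_{\rm leaves}d_i\to0$.

By Lemma 2, it remains to show that $h+\sum_id_i=0$ implies $f=0$. The first sum in $f$ vanishes by the equality condition for $d_i$. If one of $a_0,a_1,b_0,b_1$ is zero, then $\alpha=0$ or $\beta=0$ by positivity, and we are done.

Otherwise all four are positive scalars. Then $\sqrt a\,U_s$ and $\sqrt b\,V_s$ are positive multiples of isometries $\hat U_s$ and $\hat V_s$. Let $M>0$ be the diagonal Schmidt coefficient matrix of $\Phi_{r+1}\otimes\chi$. Since $h=0$, the outputs of $\kappa_0$ and $\kappa_1$ are parallel:
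$$\hat U_1M\hat V_1^T=\zeta\,\hat U_0M\hat V_0^T,\qquad|\zeta|=1 .$$
Hence $\hat U_1=\hat U_0W$ and $\hat V_1=\hat V_0W'$, for unitaries $W,W'$ with $WMW'^T=\zeta M$. Uniqueness of the polar decomposition gives $WW'^T=\zeta I$. So $\alpha$ and $\bar\beta$ are both multiples of $W$, and the last two terms of $f$ vanish. ∎

### C. Extracting a solution

Bob's supports span his space. So
$$\gamma(b)=\frac{\min_i\operatorname{tr}b_i}{\max_i\operatorname{tr}b_i}$$
is defined and continuous for $b\ne0$, and $\gamma(I)=1$. On pairs with $\gamma(b)\ge\frac12$, put
$$G(a,b)=f(a,b)+\big(\gamma(b)-\tfrac12\big)\,h(a,b).$$

**Lemma 4.** *If some pair has $\gamma(b)\ge\frac12$, $G(a,b)=0$ and $\alpha\ne0$, then $\mathcal S$ has a solution of dimension $N$.*

*Proof.* Every $b_i$ is nonzero and $f=0$, so every $a_i$ is scalar. Alice's support of $\Lambda_\sigma$ shares a vector with those of $\kappa_0$, $\kappa_1$, $\Lambda_{-\sigma}$, $\tau_{-\sigma}$ and every $\tau_j$ with $j\in J$. Hence all these scalars are equal. They are positive because $\alpha\ne0$. It follows that every $b_i$ is a positive scalar.

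Write $\langle\circ|b|\circ\rangle=pI$, as an operator on $\mathbb C^N$. The states $\tau_j$ give
$$\langle g_j|b|g_j\rangle=pI\qquad\text{for all } j\in J.$$
The vectors $|0,0\rangle$ and $|1,0\rangle$ then give $b_0=b_1=pI$.

Let $\beta_{xx'}=\langle0,x|b|1,x'\rangle$ be the blocks of $\beta$. The vectors $|0,x\rangle+i|1,x'\rangle$ show that each block is Hermitian. The vectors $|0,x\rangle+|1,x'\rangle$ show that the blocks with $x\ne x'$ are also anti-Hermitian, and so vanish. Thus $\beta=\bigoplus_x\beta_{xx}$, and the vectors $g_c$ give
$$\sum_xc_x\beta_{xx}=0\qquad\forall c\in\mathcal C .$$
Finally, $\tau_\sigma$ shows that $pI+\sigma\beta_{00}$ is scalar. So $\beta_{00}=\nu I$ with $\nu$ real. The scalar of $b$ on $\tau_\sigma$, and hence on $\Lambda_\sigma$, is $p+\sigma\nu$.

Suppose that $\beta=0$. Then $b_i=pI$ for every $i$, so $\gamma(b)=1$ and $h=0$. But the outputs of $\kappa_0$ and $\kappa_1$ are nonzero, and they are orthogonal because $\beta=0$. This contradicts $h=0$.

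Hence $\beta\ne0$. The second term of $f$ shows that $\alpha$ is a nonzero multiple of $\bar\beta$. The third term then shows that $\beta$ is a multiple of a unitary. So $\nu\neq0$ and $\beta_{xx}^2=\nu^2I$ for all $x$. The matrices $R_x=\beta_{xx}/\nu$ form a solution. ∎

### D. Stopping the protocol

The next lemma uses the interpolation of measurements from [11].

**Lemma 5.** *For every protocol there is a finite family $\mathcal F$ of pairs with $\gamma(b)\ge\frac12$ such that*
$$\sum_{\mathcal F}a\otimes b=I,\qquad\sum_{\mathcal F}G\le\sum_{\rm leaves}(f+h).$$

*Proof.* For a node $(a,b)$, let $Q$ be the sum of $f+h$ over the leaves below it. Since $f$ is a seminorm, $f(a,b)\le Q$. For each node with $\gamm(b)>\frac12$ we construct a family with sum $a\otimes b$ and with $\sum G\le Q$. We work upward from the leaves, and the root gives the lemma.

At a leaf, take the leaf itself. At a node where Alice measures, take the union of the children's families.

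Suppose that Bob measures, with children $(a,b^{(m)})$ and corresponding sums $Q_m$.

- If $\gamma(b^{(m)})>\frac12$, take that child's family and set $z_m=0$.
- Otherwise, choose $z_m\ge0$ with $\gamma(b^{(m)}+z_mb)=\frac12$, and take the single pair $(a,b^{(m)}+z_mb)$. Such a $z_m$ exists by continuity, since $\gamma(b^{(m)}+zb)\to\gamma(b)$ as $z\to\infty$. For this pair, $G=f\le Q_m+z_mQ$.

Form the union and divide all of Bob's operators by $1+\sum_mz_m$. The resulting family sums to $a\otimes b$. Its total $G$ is at most $\sum_m(Q_m+z_mQ)/(1+\sum_mz_m)=Q$. ∎

Now suppose that $\mathcal S$ has no solution of dimension $N$. By Lemma 4, $G=0$ implies $\alpha=0$. By (5) and Lemmas 3 and 5, $\sum_{\mathcal F}G\to0$. Lemma 2 then gives
$$\sum_{\mathcal F}\|\alpha\|\operatorname{tr}b\to0 .$$
However, $\sum_{\mathcal F}a\otimes b=I$ implies
$$\sum_{\mathcal F}\alpha\operatorname{tr}b=U_0^\dagger U_1=\operatorname{diag}(t_0,\dots,t_r)\otimes I,$$
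which is a fixed nonzero matrix because $t_0=1$. This contradiction completes the proof of Theorem 2. ∎

## IV. Proof of Theorem 1

We construct models for (4). Rational values of the sum are known to be attainable [12], and we include a direct argument.

Let $M$ and $N$ be even integers with $|M|<N$, and put $\theta'=M/N$. Starting from $s_0=0$, define
$$s_l=s_{l-1}+\theta'-\sigma_l\qquad(l=1,\dots,N),$$
where $\sigma_l=1$ if $s_{l-1}+\theta'>0$, and $\sigma_l=-1$ otherwise. By induction $s_l\in(-1,1]$. Since $s_N=M-\sum_l\sigma_l$ is an even integer, $s_N=0$.

Set $R_5=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$. With indices taken modulo $N$,
$$\theta'I-R_5=\sum_ls_l\big(|l\rangle\langle l|-|l+1\rangle\langle l+1|\big).$$
The terms with even $l$ form a direct sum of $N/2$ blocks $s_lZ$, and so do the terms with odd $l$. Each block is the sum of the two reflections
$$\tfrac{s_l}2\,Z\pm\sqrt{1-\tfrac{s_l^2}4}\;X .$$
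This gives reflections $R_1,\dots,R_4$ with $R_1+\dots+R_5=\theta'I$.

For large even $N$, choose an even $M$ with $-N<M<N\theta<M+2<N$. Pick one of the two tuples for $M/N$ and $(M+2)/N$ at random, so that $\mathbb E\,\theta'=\theta$. Permute the five reflections by a uniformly random cyclic shift. Then conjugate all five by the same uniformly random Weyl operator on $\mathbb C^N$. This last step replaces each matrix, on average, by its normalized trace times $I$. Hence $\mathbb E R_x=(\theta/5)I$, and the error is at most $\mathbb E(\theta'-\theta)^2\le4/N^2$.

Parts 1 and 2 of Theorem 2 now give the equalities in Theorem 1. Since (4) has no solution, part 3 shows that $\rho\otimes\omega$ is never pseudo-pure. Taking $\omega=\rho^{\otimes(n-1)}$ gives the last assertion.

Here $|J|=2+36+30+1=69$. Alice's dimension is $11+2\cdot71=153$, and Bob's is $12+1+2\cdot71=155$. ∎

## V. Proof of Theorem 3

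Introduce a reflection $R_{v,c}$ for each vertex and color, and a reflection $R_{vw,c}$ for each edge and color. Set all $t_x=-1/3$ for $x\ge1$, and impose
$$R_{v,1}+R_{v,2}+R_{v,3}=-I,\qquad R_{v,c}+R_{w,c}+R_{vw,c}=-I .$$
Let $\rho_G$ be the state of this system. Its entries are algebraic and can be computed from $G$.

With $P=(I+R)/2$, each equation says that three projections sum to $I$, and such projections are mutually orthogonal. So solutions of dimension $N$ correspond exactly to quantum 3-colorings of dimension $N$, with $P_{vw,c}=I-P_{v,c}-P_{w,c}$.

Given a solution, permute the colors uniformly at random and conjugate by a uniformly random Weyl operator. Every projection then has mean $I/3$, so we obtain a model of error 0. By parts 1 and 2 of Theorem 2, $\rho_G\otimes\Phi_N$ is pseudo-pure. Part 3 gives the converse. It also shows that if $\rho_G\otimes\omega$ is pseudo-pure for any $\omega$, then $G$ has a quantum 3-coloring in some finite dimension. The first undecidability statement now follows from [16].

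For fixed $N$, the existence of a quantum 3-coloring is a first-order statement over the real numbers, and hence is decidable. A computable bound on the least $N$ would therefore decide whether $G$ has a quantum 3-coloring in any finite dimension, contrary to [16]. ∎
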